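# Passivity Shortage and the Minimax Regret of Learning with Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what latency costs a continuous-time learner with $n$ actions. Its strategy takes effect through a filter $g$. It observes the cumulative payoffs either exactly, or through a filter $h$ with adversarial errors of positive level. The filters are known, exponentially stable and of unit static gain, and they need not be rational. We show that one number $\tau$, given by a Bode-type integral, governs both passivity and regret. The least shortage of passivity that linear compensation can approach is $\tau/2$. When the payoff and normalized error of each action have joint power at most one, the minimax regret over all causal learners is at most $(c_n\sqrt\tau+o(1))\sqrt T$, where $c_n$ depends only on $n$. This constant is exact in the limit of a large allowance for bursts. In that limit every such latency costs as much as a pure delay $\tau$, and payoff-based higher-order FTRL is asymptotically optimal. For uniformly bounded signals, regret $o(\sqrt T)$ is achievable exactly when observations are exact and $g$ is minimum phase. The regret formula extends, with a matrix in place of $\tau$, to stable rational multivariable plants with injective static gain and a margin in the input set.

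## I. INTRODUCTION

No-regret algorithms earn almost as much as the best fixed action in hindsight. In discrete time the unavoidable gap after $T$ rounds is of order $\sqrt T$ [2]. In continuous time, *Follow-The-Regularized-Leader* (FTRL) has finite regret [3], and this is explained by its passivity as an operator from payoffs to strategies [4].

Abdelraouf, Piliouras and Shamma [1] developed this connection and found it to be fragile: replicator dynamics loses finite regret behind a first-order lag. They proposed studying payoff-based higher-order dynamics, which filter the payoffs before responding to them. Later work treats the reward and convergence of such dynamics [5], [6]. This leaves open how much of the damage caused by latency is due to the learning rule, and how much no rule can avoid.

For a pure delay, the minimax answer is due to Weinberger and Ordentlich [7]. Regret bounds of order $\sqrt T$, up to logarithms, are known for losses with memory [8] and for online control [9]–[11]. Xu [12] relates the minimax values of control and switching problems up to system-dependent factors. To our knowledge, these works do not identify the leading constant for a given general filter. Integrals like the one below are classical in the theory of feedback limitations [13]–[15], where they describe sensitivity and quadratic tracking costs. Our proofs also use scattering variables [16] and diffusion potentials for expert advice [17].

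Our results concern the *effective delay*
$$
\tau=-g'(0)-h'(0)+\frac1{2\pi}\int_{\mathbb R}\log\Big[|g(j\omega)|^2\big(|h(j\omega)|^2+\rho^2\omega^2\big)\Big]\frac{d\omega}{\omega^2}.\tag{1}
$$
Here $g$ and $h$ are known, exponentially stable, unit-gain action and observation filters, and $\rho$ is the error level. Either $\rho>0$ or observations are exact. The contributions are:

- We construct compensators whose shortage of passivity approaches $\tau/2$ (Section IV).
- For signals of unit power with a fixed burst allowance, a shortage $\delta$ yields regret at most $(c_n\sqrt{2\delta}+o(1))\sqrt T$ (Section V).
- As the burst allowance grows, no causal learner improves on the constant $c_n\sqrt\tau$. This includes nonlinear, randomized and infinite-dimensional learners (Section VI).
- We obtain the optimal shortage and the regret constant, and classify the latencies that permit regret $o(\sqrt T)$ for bounded signals (Section VII).
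- We extend the regret formula to stable rational multivariable plants with injective static gain and an input margin (Section VIII).

## II. NOTATION

The probability simplex in $\mathbb R^n$, $n\ge2$, is $\Delta_n$, and its vertices are $e_i$. The space of locally square integrable functions on $\mathbb R_+$ is $\mathbb L_e$, and $\langle p,x\rangle_T=\int_0^Tp^\top x\,dt$.

A *stable filter* is a real measure $g$ on $\mathbb R_+$ with $\int e^{a\sigma}|g|(d\sigma)<\infty$ for some $a>0$. We identify it with its Laplace transform $g(s)$. Examples are stable proper rational functions, delays, and probability distributions with exponential tails. If $g$ is stable, then $(g(s)-g(0))/s$ has a kernel bounded by $Ce^{-at}$. Scalar filters act on vectors coordinatewise.

The positive constants $C$ and $a$ may change between occurrences. They never depend on $T$ or on the choice of admissible signals.

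## III. Background

### A. Online Learning with Latency

The learner issues a command $u(t)\in\Delta_n$. The realized strategy $x$, the cumulative payoff $z$ and the observation $y$ are
$$
x=g*u,\qquad z(t)=\int_0^tp,\qquad y=h*z+\rho w,\tag{2}
$$
where $g,h$ are stable and $g(0)=h(0)=1$. The payoff $p$ and the error $w$ are Borel signals that vanish for $t<0$. When $g$ is a probability measure, it is the distribution of the time a decision needs to take effect. Signed kernels are also allowed.

Throughout, **either $\rho>0$, or $\rho=0$ and $h=1$**. This excludes the degenerate situation in which error-free data could be passed through an unstable inverse of $h$.

A *learner* is a measurable, possibly randomized rule that chooses $u(t)$ from $y|_{[0,t]}$. It knows $g,h,\rho$ and $T$. Its regret is
$$
R_T=\max_i z_i(T)-\langle p,x\rangle_T .
$$
For $t<0$ the command is a fixed strategy. The choice of this strategy changes $R_T$ by $O(1)$.

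For $b\ge1$, let $\mathcal P_b$ contain the pairs $(p,w)$ such that, for all $i$, all $t$ and all intervals $I$,
$$
p_i(t)^2+w_i(t)^2\le b,\qquad \int_I(p_i^2+w_i^2)\,dt\le|I|+b.\tag{3}
$$
Thus the power is at most one, and $b$ is the *burst allowance*. With exact observations, $b=1$ gives the usual model $|p_i|\le1$. The minimax regret is
$$
R_T^*(b)=\inf_{\text{learners}}\ \sup_{(p,w)\in\mathcal P_b}\mathbb E R_T .
$$

### B. Passivity

A *compensator* is a stable filter $K$ with $K(0)=1$. It produces the score $\zeta=K*y$. Without latency or errors, the score $\zeta=z$ is lossless: $\langle p,z\rangle_T=z(T)^2/2$ for scalar $p$.

**Definition 1 (Shortage of passivity).** A compensator has shortage $\delta>0$ if, for all scalar $p,w\in\mathbb L_e$ and all $T$,
$$
\langle p,g*\zeta\rangle_T\ge\tfrac12z(T)^2-\delta\big(\langle p,p\rangle_T+\langle w,w\rangle_T\big).
$$
The infimum of such $\delta$ over all compensators is $\delta^*$.

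Equivalently,
$$
\langle p,e\rangle_T\le\delta\big(\langle p,p\rangle_T+\langle w,w\rangle_T\big),\qquad
e:=z-g*\zeta=\frac{1-gKh}{s}*p-\rho\, gK*w.\tag{4}
$$
Both filters in the expression for $e$ are stable.

### C. Factorization

We use standard facts about Hardy spaces of the right half-plane [19, Ch. II]. Let $O$ be outer with $O(0)=1$, and let $A$ be bounded and analytic. Suppose both are real on the real axis and analytic near $0$. Then
$$
O'(0)=\frac1{2\pi}\int\frac{\log|O(j\omega)|^2}{\omega^2}d\omega,\qquad
-A'(0)=\frac1\pi\int\frac{A(0)-\operatorname{Re}A(j\omega)}{\omega^2}d\omega.\tag{5}
$$
To see this, write the Poisson formula at $\sigma>0$, divide by $\sigma$, and let $\sigma\downarrow0$. The numerators are $O(\omega^2)$ at zero, so dominated convergence applies.

Since $g$ is analytic across the imaginary axis, its inner–outer factorization is $g=BO$, where
$$
B(s)=e^{-ds}\prod_k\frac{1-s/s_k}{1+s/\bar s_k}.
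$$
Here $d\ge0$, and the $s_k$ are the zeros of $g$ in the open right half-plane. We call $g$ *minimum phase* if $B=1$. By (5), the part of (1) that involves $g$ is finite and equals
$$
\tau_a=-B'(0)=d+2\sum_k\operatorname{Re}\frac1{s_k}.\tag{6}
$$

**Proposition 1.** *Let $F$ be even and analytic in a strip around the imaginary axis, positive on that axis, with $F(0)=1$. Suppose $F(s)=\kappa^2(1-s^2)^r(1+O(|s|^{-2}))$ at infinity in the strip, where $\kappa>0$ and $r\in\{1,2\}$. Then $F(s)=\Lambda(s)\Lambda(-s)$ in a thinner strip, where $\Lambda(s)/(1+s)^r$ and its inverse are stable. Moreover,*
$$
\Lambda(0)=1,\qquad \Lambda'(0)=\frac1{2\pi}\int\frac{\log F(j\omega)}{\omega^2}d\omega .
$$

*Proof.* In a thinner strip, $F/(\kappa^2(1-s^2)^r)$ has an analytic logarithm that is real on the axis and is $O(|s|^{-2})$. Its inverse Fourier transform is real and even. Shifting the contour bounds that transform by $Ce^{-a|t|}$. Let $q$ be its restriction to $t\ge0$, and set $\Lambda=\kappa(1+s)^re^{q(s)}$. The exponential series shows that $e^{\pm q}$ are stable. Since $\Lambda$ is outer, (5) gives $\Lambda'(0)$. ∎

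For $\rho>0$, let $\Lambda_s$ be the factor of $h(s)h(-s)-\rho^2s^2$, and put $A_s=h/\Lambda_s$. For exact observations, put $\Lambda_s=A_s=1$. Then
$$
\tau=\tau_a+\tau_s,\qquad \tau_s=-A_s'(0).\tag{7}
$$
If $\rho>0$, then $|A_s(j\omega)|<1$ for $\omega\ne0$, so $\tau_s>0$ by (5).

**Remark 1.** Both terms have classical meanings, which the proofs do not use. The number $\tau_a$ is the infimal integral squared error in tracking a unit step through $g$; see [14], [15]. The number $\tau_s$ is the steady-state mean-square error of the Wiener filter for $z$ when $p$ and $w$ are independent unit white noises.

### D. Diffusion Potentials

Let $U\subset\mathbb R^m$ be compact and convex, with support function $f(z)=\max_{u\in U}u^\top z$. Let $\mathcal E$ be a nonempty compact set of positive semidefinite matrices. For a standard Gaussian vector $\Gamma$, define
$$
(N_\alpha v)(z)=\max_{S\in\mathcal E}\mathbb E\,v(z+\sqrt\alpha\,S^{1/2}\Gamma),\qquad
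V(\cdot,t)=\sup_{\alpha_1+\dots+\alpha_r=t}N_{\alpha_1}\cdots N_{\alpha_r}f .
$$
The supremum is over all finite partitions. Put $c(U,\mathcal E)=V(0,1)$. This is a $G$-normal expectation in the sense of Peng [18]. For the simplex, set
$$
\mathcal E_n=\{S\succeq0:S_{ii}\le1\ \forall i\},\qquad c_n=c(\Delta_n,\mathcal E_n).
$$

Taking $S=I$ gives $c_n\ge\mathbb E\max_i\Gamma_i$. For $v=\eta^{-1}\log\sum_ie^{\eta z_i}$, Jensen's inequality gives $N_\alpha v\le v+\eta\alpha/2$, so $c_n\le\sqrt{2\log n}$. Hence $c_n\sim\sqrt{2\log n}$. For $n=2$, convexity makes perfect anticorrelation optimal, which gives Cover's constant $c_2=\sqrt{2/\pi}$ [21].

The next statement is a standard smoothing argument.

**Proposition 2.** *For $\delta,\gamma>0$ there is a smooth function $\Phi$ on $\mathbb R^m\times[0,1]$, convex in $z$ and with bounded derivatives of orders one to three, such that*
$$
\nabla\Phi\in U,\qquad \Phi(\cdot,1)\ge f,\qquad \Phi(0,0)\le c(U,\mathcal E)\sqrt{2\delta}+\gamma,
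$$
$$
\partial_t\Phi+\delta\operatorname{tr}(S\nabla^2\Phi)\le0\qquad\forall S\in\mathcal E.\tag{8}
$$

*Proof.* The operators $N_\alpha$ preserve convexity and the inequality $v(z+z')\le v(z)+f(z')$. Thus $V(\cdot,t)$ has both properties. Jensen's inequality and a second moment bound give $f\le V\le f+C\sqrt t$. Homogeneity gives $V(z,t)=\sqrt t\,V(z/\sqrt t,1)$.

Since $N_{\alpha+\alpha'}\le N_\alpha N_{\alpha'}$, refining a partition increases its value. The functions involved are uniformly Lipschitz, so $V(\cdot,t)$ is an increasing limit along one sequence of partitions. Monotone convergence yields
$$
V(z,t+\alpha)\ge\mathbb E\,V(z+\sqrt\alpha S^{1/2}\Gamma,t).
$$

Let $W(z,t)$ be the average of $V(z-z',t+t')$ against a smooth density that is even in $z'$ and supported in $|z'|<\epsilon$, $\epsilon<t'<2\epsilon$. Then $W$ is convex in $z$, $W\ge f$ and $\nabla W\in U$. Its derivatives of positive order are bounded for bounded $t$, because $V-f$ is bounded there and $f$ is Lipschitz.

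The last displayed inequality also holds for $W$. Letting $\alpha\downarrow0$ gives $\partial_tW\ge\frac12\operatorname{tr}(S\nabla^2W)$. Take $\Phi(z,t)=W(z,2\delta(1-t))$ with $\epsilon$ small. ∎

## IV. Passivity under Latency

In this section we construct the compensator. It closes a positive feedback loop around a contraction built from the latency.

**Theorem 1.** *For every $\delta>\tau/2$ there is a compensator with shortage $\delta$.*

*Proof.* For $\epsilon>0$, apply Proposition 1 with $r=2$ to
$$
F_\epsilon(s)=g(s)g(-s)\big(h(s)h(-s)-\rho^2s^2\big)+\epsilon^2s^4 .
$$
Call the factor $\Lambda$, and define
$$
A=\frac{gh}{\Lambda},\qquad A_w=\frac{\rho sg}{\Lambda},\qquad \tau_\epsilon=-A'(0),\qquad K=\frac{\tau_\epsilon s}{\Lambda-gh}.\tag{9}
$$
The formula for $\Lambda'(0)$ and monotone convergence show that $\tau_\epsilon\downarrow\tau$ as $\epsilon\downarrow0$. It remains to show that $K$ is a compensator with shortage $\tau_\epsilon/2$.

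*Stability.* On the imaginary axis, $|A|^2+|A_w|^2\le1$, with strict inequality for $\omega\ne0$. By the maximum principle, the only zero of $1-A$ in the closed right half-plane is $s=0$. By (5), $\tau_\epsilon>0$, so this zero is simple and $K(0)=1$.

In a half-plane $\operatorname{Re}s\ge-a$ we have $A=O(|s|^{-2})$, so $1-A$ has finitely many zeros there. After decreasing $a$, the function $K$ is analytic and $O(1/|s|)$ in that half-plane. By the Paley–Wiener theorem, its kernel multiplied by $e^{at}$ is square integrable. Hence $K$ is stable.

*Dissipation inequality.* Fix $s=j\omega\ne0$, and let $p,w$ be complex amplitudes. The amplitude of $e$ is $p/s-\tau_\epsilon o$, where
$$
o=\frac{Ap+A_ww}{1-A},\qquad\text{so that}\qquad o=A(p+o)+A_ww .
$$
By Cauchy–Schwarz, $|o|^2\le|p+o|^2+|w|^2$. Expanding gives $-2\operatorname{Re}(\bar po)\le|p|^2+|w|^2$. Since $\operatorname{Re}(1/s)=0$,
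$$
\operatorname{Re}(\bar pe)\le\frac{\tau_\epsilon}2\big(|p|^2+|w|^2\big).
$$
Apply Parseval's identity to signals truncated to $[0,T]$. By causality, this gives (4) with $\delta=\tau_\epsilon/2$. ∎

## V. Passivity and Regret

Given a compensator $K$ and a potential from Proposition 2, consider the learner
$$
\zeta=K*y,\qquad u(t)=\nabla\Phi\big(\zeta(t)/\sqrt T,\ t/T\big).\tag{10}
$$
This is payoff-based higher-order FTRL. Its time-varying regularizer is $\sqrt T$ times the convex conjugate of $\Phi(\cdot,t/T)$. Its commands always lie in $\Delta_n$, and it does not need to know $b$.

**Theorem 2.** *Suppose $K$ has shortage $\delta$. For every $\gamma>0$, a learner of the form (10) satisfies, for every $b\ge1$,*
$$
\limsup_{T\to\infty}\ \sup_{\mathcal P_b}\frac{R_T}{\sqrt T}\le c_n\sqrt{2\delta}+\gamma .
$$

*Proof.* Take $\Phi$ from Proposition 2 for $(\Delta_n,\mathcal E_n)$. We may assume that $u=\nabla\Phi(0,0)$ at negative times. Put $Z=z/\sqrt T$ and $\xi(t)=\nabla\Phi(Z(t),t/T)$. Integrating the derivative of $\Phi(Z(t),t/T)$ gives
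$$
\frac{R_T}{\sqrt T}\le\Phi(0,0)+\frac1T\int_0^T\Big[\partial_t\Phi+\sqrt T\,p^\top(\xi-x)\Big]dt.\tag{11}
$$
Fix $\ell\ge1$ and divide $[0,T]$ into windows of length $\ell$. Consider a window $I=[t_0,t_0+\ell]$, and let $M=\nabla^2\Phi(Z(t_0),t_0/T)\succeq0$. The constants below do not depend on $\ell$.

*Linearization.* Since $K(0)h(0)=1$, the signal $\zeta-z$ is uniformly bounded on $\mathcal P_b$. For $t\in I$ and $\sigma\ge0$, Taylor's formula gives
$$
\begin{aligned}
u(t-\sigma)&=\xi(t_0)+T^{-1/2}M\big(\zeta(t-\sigma)-z(t_0)\big)+O\big((\ell+\sigma)^2/T\big),\\
\xi(t)&=\xi(t_0)+T^{-1/2}M\big(z(t)-z(t_0)\big)+O(\ell^2/T).
\end{aligned}
$$
Integrate the first line against $g(d\sigma)$ and subtract it from the second. This yields
$$
\sqrt T(\xi-x)=Me+O(\ell^2/\sqrt T)\quad\text{on }I.\tag{12}
$$

*Bound on one window.* Setting $(p,w)$ to zero outside $I$ changes $e(t)$ on $I$ by at most $Ce^{-a(t-t_0)}$. Apply (4) to each coordinate of the truncated signals $M^{1/2}p$ and $M^{1/2}w$. We obtain
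$$
\int_Ip^\top Me\,dt\le\delta(\ell+b)\operatorname{tr}(MS_I)+C,\qquad
S_I=\frac1{\ell+b}\int_I(pp^\top+ww^\top)\,dt.
$$
By (3), $S_I\in\mathcal E_n$. Therefore (8) gives
$$
\int_I\partial_t\Phi\,dt\le-\delta\ell\operatorname{tr}(MS_I)+O(\ell^2/\sqrt T).
$$

Each full window thus contributes at most $C+O(\ell^3/\sqrt T)$ to the integral in (11). The last partial window contributes an amount bounded independently of $T$. The upper limit is therefore at most $\Phi(0,0)+C/\ell$. Let $\ell\to\infty$. ∎

## VI. Fragility of All Learning Dynamics

We now construct payoffs from which no learner can profit. They consist of pulses with two halves. The first half is invisible to the learner, and the second is orthogonal to everything the learner can do after seeing it.

**Definition 2 (Hidden pulse).** A *pulse* is a pair $\Pi=(\varphi,\psi)$ of functions on $\mathbb R$ that vanish before some time $-D$ and are bounded by $Ce^{-at}$. Let $z_\varphi(t)=\int_{-\infty}^t\varphi$. The pulse is *hidden* if
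$$
(h*z_\varphi)(t)+\rho\psi(t)=0\quad\text{for all }t<0,\tag{13}
$$
$$
\int\varphi(t+\sigma)\,g(d\sigma)=0\quad\text{for almost all }t>0.\tag{14}
$$
Its energy is $\|\Pi\|^2=\int(\varphi^2+\psi^2)$.

**Proposition 3.** *If $0<\tau'<\tau$, there is a hidden pulse with $\|\Pi\|\le1$ and $\int\varphi=\sqrt{\tau'}$.*

*Proof.* Condition (13) involves only negative times, and (14) involves only positive times. We construct the two halves separately.

*Positive times.* Let $B_0$ consist of $e^{-ds}$ and finitely many of the other factors of $B$, closed under conjugation. By (6), $\tau_0=-B_0'(0)$ can be made arbitrarily close to $\tau_a$.

Let $\varphi_+$ be the kernel of $(1-B_0)/s$, and let $\psi_+=0$. This kernel decays exponentially and has integral $\tau_0$. On the axis, $|1-B_0|^2=2-2\operatorname{Re}B_0$, so by (5) its energy is also $\tau_0$.

For $\varphi_+$, the left side of (14) has Fourier transform
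$$
g(-s)\frac{1-B_0(s)}s=Q(-s),\qquad Q(s)=\frac{g(s)}{B_0(s)}\cdot\frac{1-B_0(s)}s .
$$
Since $g/B_0\in H^\infty$, we have $Q\in H^2$. Hence that left side is supported in $t\le0$.

*Negative times.* For exact observations, take this half to be zero. For $\rho>0$, define it by the two-sided transforms
$$
\hat\varphi_-(s)=\frac{1-A_s(-s)}{-s},\qquad \hat\psi_-(s)=-\frac{\rho}{\Lambda_s(-s)}.\tag{15}
$$
Both functions are supported in $t\le0$ and bounded by $Ce^{at}$, and $\int\varphi_-=\tau_s$. On the axis, $|A_s|^2+\rho^2\omega^2/|\Lambda_s|^2=1$. By (5), the energy is
$$
\frac1{2\pi}\int\frac{2-2\operatorname{Re}A_s(j\omega)}{\omega^2}d\omega=\tau_s .
$$
For $0<\operatorname{Re}s<a$, the resulting observation has transform
$$
\frac{h\hat\varphi_-}{s}+\rho\hat\psi_-=\frac1{s^2}\left[\frac{h(s)h(-s)-\rho^2s^2}{\Lambda_s(-s)}-h(s)\right]=\frac{\Lambda_s(s)-h(s)}{s^2}.
$$
The last expression is analytic and $O(1/|s|)$ for $\operatorname{Re}s\ge a/2$. By Paley–Wiener, the observation vanishes at almost all negative times.

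Now set $\varphi_-$ to zero before $-D$, and add a constant on $[-1,0)$ to restore its integral. Redefine $\psi_-$ on $t<0$ by (13). The primitive $z_\varphi$ changes by $O(e^{-aD})$ on $[-D,0]$ and by $O(e^{at})$ before $-D$. Thus the energy tends to $\tau_s$ as $D\to\infty$.

Together, the two halves form a hidden pulse with integral $\tau_0+\tau_s$ and energy arbitrarily close to the same number. Choose $\tau_0+\tau_s>\tau'$, take $D$ large, and rescale. ∎

**Theorem 3.** *The minimax regret satisfies*
$$
\lim_{b\to\infty}\liminf_{T\to\infty}\frac{R_T^*(b)}{\sqrt T}\ge c_n\sqrt\tau .
$$

*Proof.* The outer limit exists by monotonicity. The case $\tau=0$ follows by taking $p=0$. Otherwise fix $0<\tau'<\tau$, a pulse $\Pi$ from Proposition 3, and $0<\gamma<1/2$. Choose a partition $\alpha_1+\dots+\alpha_r=1$ such that
$$
f_r=f,\qquad f_{l-1}=N_{\alpha_l}f_l,\qquad f_0(0)\ge c_n-\gamma .
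$$

*The environment.* Let $L\ge2D$ be a large constant. Put $\beta^2=(1-2\gamma)nL$ and $N=\lfloor T/(nL)\rfloor$. With independent uniform signs $\varepsilon_k$, let
$$
(p,w)(t)=\beta\sum_{k\ge1}\varepsilon_kv_k\,\Pi(t-kL).
$$
The pulses are arranged in consecutive groups of $n$. Phase $l$ consists of $\lfloor\alpha_lN\rfloor$ groups, and there are no pulses after phase $r$. In each group of phase $l$, the vectors $v_k$ are the columns of $S_l^{1/2}$.

Here $S_l\in\mathcal E_n$ attains the maximum in $(N_{\alpha_l}f_l)(Z_{l-1})$. We set $Z_0=0$ and $Z_l=N^{-1/2}\sum\varepsilon_kv_k$, with the sum over the first $l$ phases. Each $v_k$ depends only on earlier signs, and nothing depends on the learner.

*Admissibility.* Split each pulse into its restriction to $[kL-L/2,kL+L/2)$ and its tail. The restrictions have disjoint supports. In each coordinate, those of one group have total energy at most $\beta^2$. The sum of all tails is bounded pointwise by $C\beta e^{-aL/2}$. Hence
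$$
\int_I(p_i^2+w_i^2)\le(1+\gamma)\beta^2\Big(\frac{|I|}{nL}+2\Big)+(1+\gamma^{-1})C^2\beta^2e^{-aL}|I| .
$$
For large $L$, the coefficient of $|I|$ is at most one. The signals are also uniformly bounded. Thus every realization lies in $\mathcal P_b$ for some $b$ independent of $T$.

*The learner's reward.* Extend $u$ by a constant after $T$. Then $\langle p,x\rangle_T=\int_{\mathbb R}p^\top x\,dt+O(1)$. By Fubini's theorem and (14), pulse $k$ contributes
$$
\beta\varepsilon_k\int_{-\infty}^{kL}v_k^\top u(t)\left[\int\varphi(t-kL+\sigma)\,g(d\sigma)\right]dt .
$$
By (13), the observations before time $kL$ depend only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. The integral is therefore independent of $\varepsilon_k$, so the contribution has mean zero. It follows that $\mathbb E\langle p,x\rangle_T=O(1)$, uniformly over learners.

*The best action.* We have $Z_l=Z_{l-1}+S_l^{1/2}X_l$, where $X_l$ is a vector of independent normalized sums of new signs. By the central limit theorem, $X_l$ converges to $\sqrt{\alpha_l}\,\Gamma$ in the 1-Wasserstein distance. Since $f_l$ is Lipschitz and $\mathcal E_n$ is bounded,
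$$
\mathbb Ef_l(Z_l)\ge\mathbb Ef_{l-1}(Z_{l-1})-o(1).
$$
Also $z(T)=\beta\sqrt{\tau'N}\,Z_r+O(1)$. Consequently,
$$
\liminf_{T\to\infty}R_T^*(b)/\sqrt T\ge(c_n-\gamma)\sqrt{(1-2\gamma)\tau'}.
$$
Let $\gamma\downarrow0$ and $\tau'\uparrow\tau$. ∎

## VII. Delay-Based Classification

The preceding results combine to give the main theorem.

**Theorem 4 (Passivity, regret and effective delay).** *Let $n\ge2$, and let $g,h$ be stable filters with $g(0)=h(0)=1$. Suppose that $\rho>0$, or that $\rho=0$ and $h=1$. Define $\tau$ by (1).*

1. *The optimal shortage of passivity is $\delta^*=\tau/2$.*
2. *For every $b\ge1$, $\limsup_{T\to\infty}R_T^*(b)/\sqrt T\le c_n\sqrt\tau$, and learners of the form (10) come arbitrarily close to this guarantee. Moreover,*
$$
\lim_{b\to\infty}\liminf_{T\to\infty}\frac{R_T^*(b)}{\sqrt T}=\lim_{b\to\infty}\limsup_{T\to\infty}\frac{R_T^*(b)}{\sqrt T}=c_n\sqrt\tau .
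$$
3. *Fix any $b\ge1$. If $\rho=0$ and $g$ is minimum phase, then $R_T^*(b)=o(\sqrt T)$. In every other case, $R_T^*(b)=\Theta(\sqrt T)$.*

*Proof.* Theorems 2 and 3 give $c_n\sqrt\tau\le c_n\sqrt{2\delta^*}$, and Theorem 1 gives $2\delta^*\le\tau$. Together with Theorems 2 and 3, this proves the first two statements.

Dividing a pair in $\mathcal P_b$ by $\sqrt b$ gives a pair in $\mathcal P_1$. Since (2) and the regret are homogeneous in $(p,w)$,
$$
R_T^*(b)/\sqrt b\le R_T^*(1)\le R_T^*(b).
$$
The order of the regret is therefore the same for all $b$. By (6) and (7), $\tau=0$ exactly when $\rho=0$ and $B=1$. ∎

**Example 1 (The latency of [1]).** Let $g=1$, $h=1/(1+\theta s)$ and $\rho>0$. Direct factorization gives
$$
\Lambda_s=\frac{1+\tau s+\rho\theta s^2}{1+\theta s},\qquad \tau=\sqrt{\rho^2+2\rho\theta}.
$$
Formula (9) can be used with $\epsilon=0$. It gives the lead compensator
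$$
K(s)=\frac{\tau(1+\theta s)}{\tau+\rho\theta s},
$$
which has the anticipatory form studied in [5]. For $\theta>0$, the constant $c_n\sqrt\tau$ behaves like $c_n(2\rho\theta)^{1/4}$ as $\rho\downarrow0$. Without the lag it is $c_n\rho^{1/2}$. Thus the lag makes the best possible learner more sensitive to small errors.

**Example 2 (Long latency with no leading-order cost).** Take exact observations, and let $g$ have a nonincreasing probability density with an exponential tail. Then $g$ is a mixture of uniform laws on intervals $[0,r]$, so
$$
sg(s)=\mathbb E\big[(1-e^{-rs})/r\big].
$$
This function has positive real part in the open right half-plane and increases along the positive real axis. Hence $g$ has no zeros there and no delay factor. The minimax regret is $o(\sqrt T)$, however large the mean latency is. Shifting the density by $d$ gives $\tau=d$.

**Example 3 (A threshold).** Take exact observations. Suppose a fraction $\mu$ of each decision takes effect one time unit late, so that $g=1-\mu+\mu e^{-s}$. For $\mu\le1/2$, this filter is minimum phase. For $\mu>1/2$, its outer factor is $\mu+(1-\mu)e^{-s}$. Therefore
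$$
\tau=\max(2\mu-1,0).
$$

Here the constant is exact already for $n=2$ and $b=1$. For $\mu>1/2$, let $p_1=-p_2$ be constant on unit intervals and follow a symmetric Markov chain on $\{\pm1\}$ with correlation $-(1-\mu)/\mu$. Then $(1-\mu)p(t)+\mu p(t+1)$ has conditional mean zero given the past. Every learner therefore earns $O(1)$ in expectation. The chain has asymptotic variance $2\mu-1$, so its central limit theorem and Theorem 4 give
$$
R_T^*(1)\sim\sqrt{2(2\mu-1)T/\pi}.
$$

**Summary of effective delays** (observations are exact in the first four rows):

| Latency | $\tau$ |
|---|---|
| Pure action delay $d$ | $d$ |
| Action delay uniform on $[d,d']$ | $d$ |
| Fraction $\mu$ of each decision delayed by one unit | $\max(2\mu-1,0)$ |
| Rational $g$ with right half-plane zeros $s_k$ | $2\sum_k\operatorname{Re}(1/s_k)$ |
| Observation lag $\theta$ with error level $\rho>0$ | $\sqrt{\rho^2+2\rho\theta}$ |

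## VIII. Regret in Multivariable Plants

We now allow the latency to couple the coordinates. Replace $g,h$ in (2) by stable proper rational matrices $G,H$ of sizes $n\times m$ and $n\times n$. Assume that $H(0)=I$, and that either $\rho>0$, or $\rho=0$ and $H=I$. Assume that $G_0=G(0)$ is injective, and choose input coordinates in which $G_0^\top G_0=I$.

As in [11], the comparators are constant inputs. They range over a compact convex set $U\subset\mathbb R^m$:
$$
R_T=\max_{\bar u\in U}z(T)^\top G_0\bar u-\langle p,x\rangle_T .
$$
The learner has a *margin*: its commands lie in a fixed bounded set containing a neighborhood of $U$. In (3), replace $p_i^2+w_i^2$ by $|p|^2+|w|^2$.

Rational spectral factorization [20] gives the following objects.

- A factorization $G=A_aO$ with stable factors. The matrix $A_a$ is an isometry on the imaginary axis. The matrix $O$ is square and invertible in the open right half-plane, with $O(0)=I$.
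- For $\rho>0$, a matrix $\Lambda$ with $\Lambda(s)\Lambda(-s)^\top=H(s)H(-s)^\top-\rho^2s^2I$ and $\Lambda(0)=I$. Both $\Lambda/(1+s)$ and its inverse are stable. For exact observations, take $\Lambda=I$.

Put $A_s=\Lambda^{-1}H$, and define
$$
\mathcal T=-G_0^\top A_a'(0)-G_0^\top A_s'(0)G_0 .
$$
Differentiating $A_a(-s)^\top A_a(s)=I$ and $A_s(s)A_s(-s)^\top=I+O(s^2)$ at zero shows that both terms are symmetric. By (5), applied to quadratic forms, both are positive semidefinite. Let
$$
\mathcal E_{\mathcal T}=\{\mathcal T^{1/2}S\mathcal T^{1/2}:S\succeq0,\ \operatorname{tr}S\le1\}.
$$

**Theorem 5.** *Under the assumptions of this section, $\limsup_{T\to\infty}R_T^*(b)/\sqrt T\le c(U,\mathcal E_{\mathcal T})$ for every $b\ge1$, and*
$$
\lim_{b\to\infty}\liminf_{T\to\infty}\frac{R_T^*(b)}{\sqrt T}=c(U,\mathcal E_{\mathcal T}).
$$

*Proof.* Write
$$
\nu(M)=\max_{S\in\mathcal E_{\mathcal T}}\operatorname{tr}(MS)=\lambda_{\max}(\mathcal T^{1/2}M\mathcal T^{1/2}).
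$$

*Compensators.* Given $M\succ0$ and $\nu>\nu(M)$, we construct a stable $K$ with $K(0)=MG_0^\top$ and
$$
\langle p,\ G_0MG_0^\top z-G*K*y\rangle_T\le\frac\nu2\big(\langle p,p\rangle_T+\langle w,w\rangle_T\big).\tag{16}
$$
Let $\pm j\omega_i$ be the poles of $O^{-1}$ on the imaginary axis, and put
$$
r(s)=\Big(1+\epsilon s+\epsilon\sum_i\frac s{s^2+\omega_i^2}\Big)^{-k}.
$$
Fix $k$ large enough that $rO^{-1}$ is stable and proper. We have $|r|\le1$ in the right half-plane, $r(0)=1$, and $r'(0)\to0$ as $\epsilon\to0$.

The function $\Theta=rG_0^\top A_sA_a$ is a contraction with $\Theta(0)=I$. For small $\epsilon$, the symmetric matrix $P=\nu M^{-1}+\Theta'(0)$ is positive definite. Define
$$
K=\nu s\,rO^{-1}(I+sP-\Theta)^{-1}G_0^\top\Lambda^{-1}.
$$
For nonzero $s$ in the closed right half-plane, $\|(I+sP)^{-1}\|<1$, so the middle inverse exists. Moreover, $(I+sP-\Theta)/s$ tends to $\nu M^{-1}$ at zero and to $P$ at infinity. Thus $K$ is stable and has the required value at zero.

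At $s=j\omega\ne0$, write $GK(Hp/s+\rho w)=\nu o$. Then
$$
o=rA_a(I+sP)^{-1}G_0^\top\big[A_s(p+o)+\rho s\Lambda^{-1}w\big].
$$
The matrix $[A_s,\ \rho s\Lambda^{-1}]$ is a co-isometry, so $|o|^2\le|p+o|^2+|w|^2$. Inequality (16) follows as in Theorem 1.

*Upper bound.* Take $\Phi$ from Proposition 2 for $(U,\mathcal E_{\mathcal T})$ with $\delta=1/2$. Given $\eta>0$, choose finitely many $M_l\succ0$ such that every Hessian of $\Phi$ is within $\eta$ of one of them. Let $K_l$ satisfy (16) for $M_l$, with $\nu=\nu(M_l)+\eta$. The signals $v_l=K_l*y-M_lG_0^\top y$ are bounded, since $K_l(0)=M_lG_0^\top$.

Put $Y=G_0^\top y/\sqrt T$. At the start $t_0$ of each window of length $\ell$, the learner selects an $M_l$ within $\eta$ of $\nabla^2\Phi(Y(t_0),t_0/T)$. On that window it plays
$$
u(t)=\nabla\Phi(Y(t),t/T)+T^{-1/2}v_l(t).
$$
The margin makes this admissible for large $T$.

With $Z=G_0^\top z/\sqrt T$, inequality (11) holds with $G_0\xi-x$ in place of $\xi-x$. Let $M=\nabla^2\Phi(Z(t_0),t_0/T)$. The expansion leading to (12) gives
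$$
\begin{aligned}
\sqrt T(G_0\xi-x)={}&\big[G_0M_lG_0^\top z-G*K_l*y\big]\\
&+\big[G_0(M-M_l)G_0^\top z-G*\big((M-M_l)G_0^\top y\big)\big]\\
&+O\big(e^{-a(t-t_0)}\big)+O(\ell^2/\sqrt T).
\end{aligned}
$$
The exponential term accounts for the indices used in earlier windows.

Since $y-z$ is bounded and $z$ is Lipschitz, the second bracket is at most $C\|M-M_l\|\le C\eta+o(1)$, with $C$ independent of $\eta$ and $\ell$. Apply (16) to the first bracket and (8) to $\partial_t\Phi$, as in Theorem 2. Each window then contributes at most $C\eta\ell+C_\eta+o(1)$ to the integral in (11). Let $T\to\infty$, then $\ell\to\infty$, then $\eta\to0$. Finally let $\gamma\to0$ in Proposition 2.

*Lower bound.* Define hidden vector pulses by using $H$ in (13) and $G(d\sigma)^\top\varphi(t+\sigma)$ in (14). For $v\in\mathbb R^m$, take $\psi_+=0$ and
$$
\hat\varphi_+=\frac{(G_0-A_a(s))v}s,\qquad
\hat\varphi_-=\frac{(I-A_s(-s)^\top)G_0v}{-s},\qquad
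\hat\psi_-=-\rho\Lambda(-s)^{-\top}G_0v .
$$
These satisfy
$$
G(-s)^\top\hat\varphi_+=O(-s)^\top\frac{(A_a(-s)^\top G_0-I)v}s,\qquad
\frac{H\hat\varphi_-}s+\rho\hat\psi_-=\frac{(\Lambda-H)G_0v}{s^2}.
$$
As in Proposition 3, the first signal is supported in $t\le0$ and the second in $t\ge0$. Evaluation at zero gives $G_0^\top\int\varphi=\mathcal Tv$, and (5) gives energy $v^\top\mathcal Tv$.

For $S\succeq0$ with $\operatorname{tr}S\le1$, use the $m$ vectors $v_k=(\mathcal T^\dagger)^{1/2}S^{1/2}e_k$, where $\dagger$ denotes the pseudoinverse. Their pulses have total energy at most one. The vectors $\mathcal Tv_k$ are the columns of $J=\mathcal T^{1/2}S^{1/2}$, and $JJ^\top$ ranges over $\mathcal E_{\mathcal T}$.

Truncate the negative halves as in Proposition 3, and multiply the pulses by a constant slightly below one. They are then hidden and still have total energy at most one. All bounds are uniform in $S$, because the construction is linear in $v$.

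Repeat the proof of Theorem 3 with these groups of $m$ pulses. Replace $S_l^{1/2}$ by the corresponding $J$, $z$ by $G_0^\top z$, and the maximum coordinate by the support function of $U$. That proof uses the square root only through its boundedness and the covariance $JJ^\top$. It gives the constant $c(U,\mathcal E_{\mathcal T})$. ∎

**Example 4.** Let payoffs be attached to both the input and the state of a first-order lag:
$$
G(s)=\frac1{\sqrt2}\begin{bmatrix}1\\ (1+s)^{-1}\end{bmatrix},\qquad U=[-1,1].
$$
With exact observations, $A_a=[\,1+s,\ 1\,]^\top/(\sqrt2+s)$, so $\mathcal T=(\sqrt2-1)/2$. The constant in Theorem 5 is $\sqrt{(\sqrt2-1)/\pi}$. It is positive although this plant has no zeros and no delay.

## IX. CONCLUSIONS

For known, exponentially stable scalar latencies with exact or error-corrupted observations, the optimal shortage of passivity is $\tau/2$. The same number determines the minimax regret constant for unit-power signals with a large burst allowance. In that limit, no causal learner improves on FTRL preceded by a linear compensator, and the effective delays of observation and action add. The condition $\tau=0$ also decides whether regret $o(\sqrt T)$ is achievable for bounded signals.

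For a fixed burst allowance, we have proved the upper constant and the dichotomy, but a matching constant only in special cases such as Example 3. The general constant under an amplitude bound is not determined here, and neither is the cost of not knowing the latency.
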